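# Positive Weights and Estimable Effects in Staggered Panels with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the debiased estimator of Armstrong, Weidner and Zeleneev estimates when the regressor records staggered adoption of a policy with heterogeneous effects. For every adoption pattern, the estimator without controls weights all treated observations positively. With evenly spread adoption, it estimates a harmonic average of dynamic effects at rate $1/\log T$, which is optimal for that estimand. We then find all convex averages of effects that can be estimated when only the number and size of the factors are bounded. An average is uniformly consistently estimable if and only if no single date falls between adoption and measurement for a nonvanishing share of its weight. No condition on factor strength, overlap or the effects is needed. For event-study coefficients with comparable cohort sizes we obtain the minimax rate, including its logarithm and its dependence on the number of factors.

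## 1 Introduction

We study the panel model
$$Y_{it}=X_{it}\beta_{it}+\Gamma_{it}+U_{it},\qquad X_{it}=1\{t\ge D_i\},\tag{1}$$
for units $i\le N$ and periods $t\le T$. Unit $i$ adopts a policy at date $D_i\in\{1,\dots,T,\infty\}$, and $\beta_{it}$ is the effect of the policy. The confounder $\Gamma_{it}=\lambda_i'f_t$ has at most $R$ factors, and $U_{it}$ is noise.

For a constant effect, Armstrong, Weidner and Zeleneev (2025, henceforth AWZ) propose an estimator that is robust to weak factors. It applies weights $A_{it}$, chosen to have small spectral norm, to $Y_{it}-\hat\Gamma_{it}$. Their empirical example, the reform of divorce laws, is a staggered design. In such designs the two-way fixed effects (TWFE) estimator can weight some $\beta_{it}$ negatively. The AWZ weights are computed without any sign constraint, so it is natural to ask which average of the $\beta_{it}$ they produce.

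We show that the average is always convex (Theorem 1). When adoption is evenly spread, the weights form a discrete Hilbert transform, and the effect $h$ periods after adoption receives weight roughly proportional to $1/(h+\frac12)$. The estimator converges to this average at rate $1/\log T$, and no estimator does so faster (Theorem 2).

Both the consistency and the slow rate are explained by one number. For convex weights $w$ on the treated cells, let
$$q(w)=\max_s\sum_{i,t}w_{it}\,1\{D_i\le s\le t\}.$$
Our main result is that, with bounded factors, $\sum w_{it}\beta_{it}$ is uniformly consistently estimable if and only if $q(w)\to0$ (Theorem 3). Necessity is easy: a factor that switches on at date $s$ for units already treated looks exactly like an effect. Sufficiency says that there is no other obstruction. Factors may be arbitrarily weak, and the loadings of early adopters need not lie in the span of those of late adopters.

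Short-run effects can be estimated much faster than the harmonic average. With evenly spread adoption, $h\le T/2$ and $R$ fixed or slowly growing, the minimax rate for the average effect at horizon $h$ is
$$R\sqrt{\frac{\log N}{N}}+\min\Big\{1,\frac{R(h+1)}{T}\Big\}\tag{2}$$
(Theorem 4). A researcher who knew $\Gamma$ would attain $N^{-1/2}$.

**Related literature**

Negative TWFE weights are analyzed by de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021). Juodis and Weidner (2026) show that the estimator of Bai (2009) has a convex estimand when the number of fitted factors grows. Their overlap condition excludes canonical staggered designs. Zhu (2019) gives minimax results under weak factors for a constant effect.

AWZ (Remark 2.2) suggest handling heterogeneous effects through a nuclear norm bound on them. Alexopoulos (2026) leaves the effects unrestricted and debiases an imputation estimator, taking the nuclear norm of the imputation error as a sensitivity parameter. Imputation under staggered adoption is studied by Xu (2017), Athey et al. (2021), Bai and Ng (2021), Choi and Yuan (2023) and Yan and Wainwright (2024). The guarantees there rest on random adoption, or on factors that are well represented in a fully untreated block.

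Chen (2023) showed that averaging over treatment timing gives synthetic control a regret guarantee, which is close in spirit to Theorem 3. Our proof starts from the log-determinant, or elliptical potential, argument of Lai and Wei (1982) and Abbasi-Yadkori et al. (2011), used for bilinear models by Du et al. (2021). We are not aware of earlier versions of the sign result, the criterion $q(w)\to0$, or the rate (2).

Section 2 describes the AWZ estimand. Section 3 constructs an estimator for any chosen average, and Section 4 gives upper and lower bounds. All proofs are in the appendix.

## 2 The estimand of the debiased estimator

### 2.1 Setup

We treat $D$, $\beta$ and $\Gamma$ as fixed, so they may be related in any way. Write $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

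**Assumption 1 (Bounded factors).** $\Gamma$ belongs to $\mathcal G(R,M)$, the set of matrices $(\lambda_i'f_t)$ with $\lambda_i,f_t\in\mathbb R^R$ and $\max_i\|\lambda_i\|\max_t\|f_t\|\le M$.

**Assumption 2 (Errors).** $\mathbb E\exp\langle A,U\rangle\le\exp(\sigma^2\|A\|_F^2/2)$ for every fixed matrix $A$.

Additive unit and time effects count as two of the factors. Assumption 2 permits heteroskedasticity and dependence. For example, it holds for centered Gaussian errors whose covariance matrix has spectral norm at most $\sigma^2$.

We call $w$ *convex* if it is nonnegative, vanishes on untreated cells and sums to one. Its estimand is $\theta_w=\langle w,\beta\rangle$, with minimax risk
$$\mathcal R(w)=\inf_{\hat\theta}\,\sup\ \mathbb E|\hat\theta-\theta_w|.$$
The supremum is over all $\beta$, and all $\Gamma$ and error distributions satisfying Assumptions 1 and 2.

### 2.2 Signs of the weights

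Without additional controls, the AWZ estimator is $\hat\beta=\langle A_b^*,Y-\hat\Gamma\rangle$, where
$$A_b^*=\arg\min\big\{b^2s_1(A)^2+\|A\|_F^2:\ \langle A,X\rangle=1\big\}.$$
Their default tuning parameter is $b^*=2R(\sqrt N+\sqrt T)$. Let $P$ be the polar factor of $X$, obtained by replacing each nonzero singular value of $X$ by one.

**Theorem 1.** *Let $X\ne0$ be any staggered design, with $G$ distinct finite adoption dates.*

*(i) $P_{it}>0$ on every treated cell, and $P_{it}\le0$ on every untreated cell.*

*(ii) $A_b^*=P/\|X\|_*$ whenever $b^2\ge2\|X\|_*$. Moreover,*
$$\|X\|_*\le\sqrt{NT}\,\Big(1+\frac{1+\log G}{\pi}\Big),\tag{3}$$
*so $b=b^*$ satisfies this condition for all $N,T,R$, provided $G\le10^9$.*

From now on we take $b=\max\{b^*,(2\|X\|_*)^{1/2}\}$, which equals the default whenever $G\le10^9$. The weights $w^*_{it}=X_{it}P_{it}/\|X\|_*$ are then convex, and for any $\hat\Gamma$,
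$$|\hat\beta-\theta_{w^*}|\le\frac{\|\hat\Gamma-\Gamma\|_*+|\langle P,U\rangle|}{\|X\|_*}.\tag{4}$$

For example, take two units and three periods, with $D=(2,3)$. TWFE weights $(\beta_{12},\beta_{13},\beta_{23})$ by $(1,-\frac12,\frac12)$. The AWZ weights are $(\frac25,\frac15,\frac25)$.

### 2.3 Evenly spread adoption

In the *uniform design*, $N=mT$ and $m$ units adopt in each period.

**Theorem 2.** *Consider the uniform design as $T\to\infty$, with $R,M,\sigma$ fixed and $m$ arbitrary.*

*(i) We have $\|X\|_*=\sqrt{NT}\,(\pi^{-1}\log T+O(1))$ and*
$$P_{it}=\frac1{\sqrt m\,(2T+1)}\left[\csc\frac{\pi(t-D_i+\frac12)}{2T+1}+\csc\frac{\pi(t+D_i-\frac12)}{2T+1}\right].$$
*Consequently*
$$\sum_{t\ge D_i}\left|w_{it}^*-\frac1{N(t-D_i+\frac12)\log T}\right|=O\Big(\frac1{\log T}\Big).$$

*(ii) Suppose that Assumptions 1 and 2 hold and $|\beta_{it}|\le M$. The estimator in Algorithm 3.1 of AWZ satisfies $\sup\mathbb E|\hat\beta-\theta_{w^*}|=O(1/\log T)$. No estimator has worst-case risk $o(1/\log T)$ over this class.*

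*(iii) Let $X^\perp=M_1XM_2$, where the orthogonal projections $M_1,M_2$ together remove a fixed number $k$ of dimensions. Let $P^\perp$ be its polar factor, and put $w^\perp_{it}=X_{it}P^\perp_{it}/\|X^\perp\|_*$. Then $\sum_{i,t}|w^\perp_{it}-w^*_{it}|=O((\log T)^{-1/2})$.*

**Remark 2.1 (Partialling out).** In their application, AWZ first remove time effects and unit-specific trends. For large $b$, this gives the weights $w^\perp$. These can be negative: two-way demeaning in the example above reproduces the TWFE weights. Part (iii) shows that the total negative weight vanishes, slowly, in the uniform design. Counting the additive effects and trends among the factors keeps the weights positive in every sample.

## 3 Implementation for a chosen estimand

We now let the researcher choose $w$. Say that a cell $(i,t)$ *straddles* date $s$ if $D_i\le s\le t$.

**Definition 3.1.** $q_R(w)$ is the maximum, over dates $s_1,\dots,s_R$, of the total weight of the cells that straddle at least one of them.

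Thus $q=q_1$ and $q\le q_R\le Rq$.

**Algorithm 3.1.**

*Input:* data $Y$, dates $D$, convex weights $w$, and bounds $R$ and $M$.

*Output:* an estimate of $\theta_w$.

1. Compute the marginals $u_i=\sum_tw_{it}$ and $v_t=\sum_iw_{it}$.
2. Fit the untreated cells by weighted least squares:
$$\hat\Gamma\in\arg\min_{B\in\mathcal G(R,M)}\ \sum_{t<D_i}u_iv_t\,(Y_{it}-B_{it})^2.$$
3. Report $\hat\theta_w=\langle w,Y-\hat\Gamma\rangle$.

**Remark 3.1.** The minimum exists by compactness, and any measurable choice of minimizer will do. The problem is nonconvex, and we do not claim a polynomial-time algorithm. The matrix $\hat\Gamma$ need not be consistent for $\Gamma$. It only has to be accurate on average under $w$.

## 4 Theoretical results

### 4.1 General results

Let $\mu=\max\{\max_iu_i,\max_tv_t\}$. All treated cells in row $i$ straddle $D_i$, and all those in column $t$ straddle $t$. Hence $\mu\le q(w)$. Define the increasing function $\ell(x)=x\sqrt{\log(e+M^2/x^2)}$.

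**Theorem 3.** *There is a universal constant $C$ such that, for every staggered design and every convex $w$,*
$$Mq(w)\ \le\ \mathcal R(w)\ \le\ \sup\mathbb E|\hat\theta_w-\theta_w|\ \le\ 30Mq_R(w)+CR\,\ell(\sigma\sqrt\mu).$$
*In particular, fix $R$ and $M,\sigma>0$. Along any sequence of designs and weights, $\mathcal R(w)\to0$ if and only if $q(w)\to0$.*

In the uniform design, the average over all treated cells has $q\ge1/2$ and cannot be estimated consistently. The AWZ estimand has $q\asymp1/\log T$. The effect on impact has $q=1/T$.

**Remark 4.1 (Confidence intervals).** The proof bounds the error by $30Mq_R(w)$ plus a nonnegative variable with mean at most $CR\,\ell(\sigma\sqrt\mu)$. By Markov's inequality,
$$\hat\theta_w\pm\big[30Mq_R(w)+CR\,\ell(\sigma\sqrt\mu)/\alpha\big]$$
has coverage at least $1-\alpha$ in finite samples. This establishes a rate. The constants are too large for applied use.

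### 4.2 Event-study case

Fix a horizon $h\ge0$, and let $n\ge2$ be the number of units with $D_i+h\le T$. Let $w^h$ put weight $1/n$ on each cell $(i,D_i+h)$. Then $q_R(w^h)$ is the largest share of these units whose adoption dates fit into $R$ windows of $h+1$ periods. A *cohort* consists of the units with a given adoption date. Let $\kappa$ be the ratio of the largest to the smallest cohort size among the $n$ units.

**Theorem 4.** *There are $c,C>0$, depending only on $M,\sigma>0$, such that for every staggered design, every $h$ and every $R\le n^{1/5}$,*
$$c\ \le\ \frac{\mathcal R(w^h)}{R\sqrt{(\log n)/n}+q_R(w^h)}\ \le\ C\min\{\sqrt\kappa,\ \log n\}.$$
*The bound with $\sqrt\kappa$ is attained by applying Algorithm 3.1 to the panel of cohort means.*

In the uniform design $\kappa=1$ and $q_R(w^h)=\min\{1,R(h+1)/(T-h)\}$, which gives (2).

The estimator uses no never-treated units, while the lower bound holds however many there are. With comparable cohorts, the worst-case rate is therefore determined by the adopters and their timing alone.

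**Remark 4.2.** The lower bound uses Gaussian errors that are independent across units, with unknown serial covariances between $\sigma^2I/2$ and $\sigma^2I$. We do not determine the exact rate for serially independent errors. For very unequal cohorts, our bounds differ by up to a factor $\log n$.

### 4.3 Relation to existing rates

Assumption 3 of AWZ requires a component $V$ of $X$ with $\langle V,X\rangle\asymp NT$ and $s_1(V)\lesssim\sqrt N+\sqrt T$. This forces $\|X\|_*\gtrsim\sqrt{NT\min\{N,T\}}$. By (3), their rate theorem therefore covers no sequence of staggered designs.

No other choice of weights improves the order of the nuclear norm bias bound. If $\langle A,Y-\hat\Gamma\rangle$ is to have finite worst-case bias for $\theta_w$, then $A=w$ on treated cells, so $s_1(A)\ge1/\|X\|_*$. In the uniform design, the proof of Theorem 3 gives two observationally equivalent confounders at nuclear distance at least $M\sqrt{NT}$. Any uniformly valid bound $\hat Cs_1(A)$, with $\hat C\ge\|\hat\Gamma-\Gamma\|_*$, is thus of order at least $1/\log T$ in the worst case. This applies to every convex $w$, and to the intervals of both AWZ and Alexopoulos (2026). The polynomial rate (2) comes from using the rank constraint itself.

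Yan and Wainwright (2024) obtain stronger, entrywise conclusions. They require the smallest factor to dominate the noise, and the never-treated loadings and pre-treatment factors to be well conditioned. Theorems 3 and 4 describe what can still be learned when these conditions are dropped.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let the finite dates be $d_1<\dots<d_G$, and put $d_{G+1}=T+1$. Cohort $g$ has $n_g$ units. Spell $g$ is the set of $m_g$ periods in $[d_g,d_{g+1})$.

**Part (i).** Since $\int_0^\infty x(x^2+s^2)^{-1}ds=\pi/2$ for $x>0$,
$$P=\frac2\pi\int_0^\infty F_s(X)\,ds,\qquad F_s(X)=X(X'X+s^2I)^{-1}.\tag{5}$$
It suffices to prove the sign pattern for each $F_s(X)$. Never-treated rows and columns $t<d_1$ are zero, so fix $t$ in spell $k$.

Column $t$ of $F_s(X)$ is $y=Xz$, where $X'y+s^2z$ is the $t$-th basis vector. The vector $y$ takes a common value $y_g$ on cohort $g$. Put $y_{G+1}=0$ and $S_g=\sum_{j\le g}n_jy_j$. On spell $g$, the entries of $z$ sum to $y_g-y_{g+1}$, and the entries of $X'y$ all equal $S_g$. Hence
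$$m_gS_g+s^2(y_g-y_{g+1})=1\{g=k\},\qquad g=1,\dots,G.\tag{6}$$

For $g<k$ this reads $y_{g+1}=y_g+m_gS_g/s^2$. By induction, $y_1,\dots,y_k$ and $S_1,\dots,S_k$ share one sign, possibly zero.

For $g>k$ we have $-y_g=-y_{g+1}+m_gS_g/s^2$ and $S_{g-1}=S_g-n_gy_g$. By backward induction from $y_{G+1}=0$, the numbers $S_k,\dots,S_G$ and $-y_{k+1},\dots,-y_G$ share one sign.

Both lists contain $S_k$, so the signs agree. Equation (6) at $g=k$ makes the common sign positive. Thus $y_g>0$ for $g\le k$ and $y_g<0$ for $k<g\le G$.

**Part (ii).** Let $L=(1\{k\ge g\})_{g,k\le G}$. The nonzero singular values of $X$ are those of $\operatorname{diag}(\sqrt{n_g})\,L\operatorname{diag}(\sqrt{m_k})$. Since $L^{-1}$ is the identity minus a shift, all $G$ of them are at least $1/2$. Writing $\nu=\|X\|_*$, we get $\|2X-P\|_*=2\nu-G$.

Let $A$ be feasible, and put $x=\nu s_1(A)$. By duality, $x\ge1$ and $2\nu-\nu\langle A,P\rangle\le x(2\nu-G)$. Therefore $\nu\langle A,P\rangle\ge G-2\nu(x-1)$, and
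$$\begin{aligned}\nu^2\big[b^2s_1(A)^2+\|A\|_F^2\big]&=b^2x^2+\|\nu A-P\|_F^2+2\nu\langle A,P\rangle-G\\&\ge b^2+G+(2b^2-4\nu)(x-1)+\|\nu A-P\|_F^2.\end{aligned}$$
The feasible matrix $P/\nu$ gives the value $b^2+G$. It is thus the unique minimizer when $b^2\ge2\nu$.

For (3) we use the classical square root of $L$ (see Bennett, 1977). Let $c_j=\binom{2j}j4^{-j}$ for $j\ge0$, the coefficients of $(1-z)^{-1/2}$, and let $c_j=0$ for $j<0$. Then $L_{gk}=\sum_{j=1}^Gc_{j-g}c_{k-j}$. Since $c_j^2\le1/(\pi j)$ for $j\geq1$, we have $X\in\mathcal G(G,1+(1+\log G)/\pi)$. Now (3) follows from $\|\lambda f'\|_*\le\|\lambda\|_F\|f\|_F$. For $G\le10^9$ it gives $2\nu\le16\sqrt{NT}\le b^{*2}$. ∎

### A.2 Proof of Theorem 2

**Part (i).** Repeating each row $m$ times multiplies the singular values by $\sqrt m$ and divides the entries of $P$ by $\sqrt m$. So let $m=1$ and $X=L$.

Put $\phi_j=(2j-1)\pi/(2T+1)$ for $j\le T$. Telescoping sums show that $L$ has singular values $1/(2\sin(\phi_j/2))$, with left and right singular vectors
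$$\frac{2\cos((g-\frac12)\phi_j)}{\sqrt{2T+1}},\qquad\frac{2\sin(t\phi_j)}{\sqrt{2T+1}}.$$
Thus $P_{gt}=\frac2{2T+1}\sum_j[\sin(y_-\phi_j)+\sin(y_+\phi_j)]$, where $y_\pm=t\pm(g-\frac12)$. For a half-integer $y$ and $x=\pi y/(2T+1)$,
$$\sum_{j=1}^T\sin(y\phi_j)=\frac{1-\cos2Tx}{2\sin x}=\frac{\csc x-\sin\pi y}2.$$
The two terms $\sin\pi y_\pm$ cancel because $y_+-y_-$ is odd. This proves the formula.

On treated cells, the $y_-$ term of $P_{gt}$ equals $1/(\pi y_-)+O(1/T)$. The $y_+$ term is at most $\frac12[y_+^{-1}+(2T+1-y_+)^{-1}]$, which sums to $O(T)$ over all cells. Also,
$$\sum_{g\le t}\frac1{\pi y_-}=\sum_{h=0}^{T-1}\frac{T-h}{\pi(h+\frac12)}=\frac{T\log T}{\pi}+O(T).$$
Since $\|L\|_*=\sum_{g\le t}P_{gt}$, the other claims follow.

**Part (ii).** The AWZ algorithm first computes the rank-$R$ least squares fit $(\hat\beta_{\rm LS},\hat\Gamma_{\rm LS})$. It sets $\hat\beta_{\rm pre}=\langle A_b^*,Y-\hat\Gamma_{\rm LS}\rangle$, and takes $\hat\Gamma$ to be the best rank-$R$ approximation of $Y-X\hat\beta_{\rm pre}$.

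Weyl's inequality and comparison with the zero fit give
$$|\hat\beta_{\rm LS}|\,s_{R+1}(X)\le\|X\hat\beta_{\rm LS}+\hat\Gamma_{\rm LS}\|_F\le2\|Y\|_F.$$
The singular values above satisfy $s_{R+1}(X)\gtrsim\sqrt{NT}$, and $\mathbb E\|Y\|_F\le(2M+\sigma)\sqrt{NT}$. Hence $\mathbb E\|\hat\Gamma_{\rm LS}\|_*=O(\sqrt{NT})$.

We also have $\|\Gamma\|_*\le M\sqrt{NT}$ and $\mathbb E|\langle P,U\rangle|\le\sigma\sqrt T$. So (4) gives $\mathbb E|\hat\beta_{\rm pre}|=O(1)$, and then $\mathbb E\|\hat\Gamma\|_*=O(\sqrt{NT})$. A second use of (4) proves the upper bound.

By part (i), $w^*_{it}\gtrsim1/(NT\log T)$ on every treated cell. At least $NT/4$ cells straddle $\lceil T/2\rceil$, so $q(w^*)\gtrsim1/\log T$. The lower bound $Mq(w^*)$ in Section A.3.2 uses only effects bounded by $M$, and so applies here.

**Part (iii).** The matrix $X-X^\perp$ has rank at most $k$ and nuclear norm at most $k\sqrt{NT}$. Moreover $F_s(X)$ is an off-diagonal block of $(H-\mathrm isI)^{-1}$, where $H=\begin{pmatrix}0&X\\X'&0\end{pmatrix}$. By the resolvent identity, $F_s(X)-F_s(X^\perp)$ has rank at most $2k$. Its nuclear norm is therefore at most the sum of the $2k$ largest singular values of $F_s(X)$, plus the same sum for $F_s(X^\perp)$.

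All $T$ singular values of $X$ lie in $[a,\bar a]=[\sqrt m/2,\sqrt mT]$. So do all but at most $k$ of those of $X^\perp$. For $x$ in this interval,
$$\frac x{x^2+s^2}\le\min\Big\{\frac1a,\frac1{2s},\frac{\bar a}{s^2}\Big\},$$
and the right side has integral at most $2+\frac12\log2T$. Each exceptional singular value contributes at most $\pi/2$ to the integral. By (5), $\|P-P^\perp\|_*=O(\log T)$.

Since $s_1(P-P^\perp)\le2$, we get $\|P-P^\perp\|_F^2=O(\log T)$. Hence $\sum_{i,t}|P_{it}-P_{it}^\perp|=O(\sqrt{NT\log T})$. Dividing by the nuclear norms, which differ by $O(\sqrt{NT})$, gives the claim. ∎

### A.3 Proof of Theorem 3

#### A.3.1 Auxiliary lemmas

The first lemma is deterministic. It turns a good fit on untreated cells into accuracy on treated cells.

**Lemma 5.** *Let $w\ge0$ be supported on treated cells, with total mass at most one, marginals $u,v$, and $q(w)\le q$ for some $q>0$. Let $\Delta\in\mathcal G(r,\bar M)$ and $\varepsilon>0$ satisfy $\sum_{t<D_i}u_iv_t\Delta_{it}^2\le\varepsilon^2$. Then*
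$$\sum_{i,t}w_{it}|\Delta_{it}|\le6\varepsilon\sqrt{\Lambda_0}+7\bar Mrq,\qquad\Lambda_0=r\log\Big(1+\frac{\bar M^2}{r\varepsilon^2}\Big).$$

*Proof.* Assume $w\ne0$, and write $\Delta_{it}=\lambda_i'f_t$ with $\|\lambda_i\|\le1$ and $\|f_t\|\le\bar M$. Take any $\rho>0$ and any $0\le\tilde w\le w$, with mass $x>0$ and column sums $\tilde v_t$. Define
$$V_t=\rho I_r+\sum_{s\le t}\tilde v_sf_sf_s',\qquad\delta_t=\log\frac{\det V_t}{\det V_{t-1}}.$$
On the support of $\tilde w$, put $\gamma_i=\lambda_i'V_{D_i-1}\lambda_i$ and $\eta_{it}=\sum_{s=D_i}^t\delta_s$.

The AM–GM inequality for the eigenvalues of $V_T$ gives $\sum_t\delta_t\le\Lambda:=r\log(1+x\bar M^2/(r\rho))$. Hence
$$\sum\tilde w_{it}\gamma_i\le\varepsilon^2+\rho x,\qquad\sum\tilde w_{it}\frac{\delta_t}{\tilde v_t}\le\Lambda,\qquad\sum\tilde w_{it}\eta_{it}\le q\Lambda.\tag{7}$$
The last bound holds because $\delta_s$ is counted only by cells that straddle $s$.

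The eigenvalues of $V_{D_i-1}^{-1}V_t$ are at least one and have product $e^{\eta_{it}}$. So $V_t\preceq e^{\eta_{it}}V_{D_i-1}$. The matrix determinant lemma gives $\tilde v_tf_t'V_t^{-1}f_t=1-e^{-\delta_t}\le\delta_t$. By Cauchy–Schwarz,
$$\Delta_{it}^2\le(\lambda_i'V_t\lambda_i)(f_t'V_t^{-1}f_t)\le\gamma_i\,e^{\eta_{it}}\,\delta_t/\tilde v_t.\tag{8}$$

*Step 1.* Take $\tilde w=w$ and $\rho=\varepsilon^2$, so that $\Lambda\le\Lambda_0$. By (7), (8) and Cauchy–Schwarz, the cells with $\eta_{it}\le1$ contribute at most $\varepsilon\sqrt{2e\Lambda_0}$ to $\sum w_{it}|\Delta_{it}|$. By (7), the other cells have total weight at most $q\Lambda_0$.

*Step 2.* We bound the contribution of any set with that weight. List the cells of positive weight in decreasing order of $|\Delta_{it}|$. Let $y_j$ be the $j$-th value, and suppose $y_j>0$. Take $\tilde w$ to be $w$ restricted to the first $j$ cells, with mass $x=x_j$. Choose $\rho$ so that $\Lambda=x/q$. With $z=x/(rq)$, this means
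$$\rho=q\bar M^2\frac z{e^z-1}\le q\bar M^2e^{-z/2}.$$
Take logarithms in (8), average with weights $\tilde w_{it}/x$, and apply Jensen's inequality and (7):
$$y_j^2\le\Big(\frac{\varepsilon^2}x+\rho\Big)e^{q\Lambda/x}\,\frac\Lambda x=e\Big(\frac{\varepsilon^2}{qx}+\frac\rho q\Big).$$
Thus $y_j\le\psi(x_j)$ for the decreasing function
$$\psi(x)=\sqrt e\,\big[\varepsilon(qx)^{-1/2}+\bar Me^{-x/(4rq)}\big].$$
So $\psi$ dominates the decreasing rearrangement of $|\Delta|$ under $w$. A set of weight at most $q\Lambda_0$ therefore contributes at most
$$\int_0^{q\Lambda_0}\psi(x)\,dx\le\sqrt e\,\big(2\varepsilon\sqrt{\Lambda_0}+4\bar Mrq\big).$$
Finally, $\sqrt{2e}+2\sqrt e<6$ and $4\sqrt e<7$. ∎

The second lemma bounds the noise on a staggered pattern without a logarithmic loss. It uses the nested bases of hierarchically semiseparable matrices (Chandrasekaran et al., 2006).

**Lemma 6.** *Under Assumption 2, let $Z$ be the supremum of $\sum_{t<D_i}U_{it}B_{it}$ over matrices $B$ with rank at most $r$ and $\sum_{t<D_i}B_{it}^2\le1$. Then $\mathbb EZ^2\le C\sigma^2r(N+T)$ for a universal $C$.*

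*Proof.* We may assume $r\le N+T$. Sort units and periods into one list, using the keys $D_i-\frac12$ and $t$. Then $t<D_i$ exactly when $t$ precedes $i$. After inserting zero rows and columns, the untreated part of $B$ is the strictly lower triangle of a $p\times p$ matrix $\lambda f'$, where $\lambda$ and $f$ have $r$ columns and $p=r2^J\le2(N+T)$. We cover the set of such triangles with Frobenius norm at most one.

Split $\{1,\dots,p\}$ dyadically into intervals of length $r2^j$, for levels $j=0,\dots,J$. Write $I^-,I^+$ for the halves of an interval $I$. We construct matrices $Q_I$ with $r$ orthonormal columns whose span contains the columns of $\lambda$ restricted to $I$. At level zero, take the identity. At higher levels, the restricted columns lie in the range of $\operatorname{diag}(Q_{I^-},Q_{I^+})$. So we can take
$$Q_I=\operatorname{diag}(Q_{I^-},Q_{I^+})\,S_I,$$
where $S_I$ is $2r\times r$ with orthonormal columns. Construct $\bar Q_I,\bar S_I$ from $f$ in the same way.

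The lower triangle is the disjoint union of the level-zero triangles and the rectangles $I^+\times I^-$. On such a rectangle, the matrix equals $Q_{I^+}C_I\bar Q_{I^-}'$ for some $r\times r$ matrix $C_I$. Given all $S_I,\bar S_I$, the triangle is thus an isometric linear image of a vector in the unit ball of dimension at most $2rp$. This vector lists the $C_I$ and the level-zero entries.

Fix $\delta\le1$. At level $j$, approximate $S_I$ and $\bar S_I$ within spectral distance $\delta2^{-j}$ by matrices with orthonormal columns. By volume comparison, a net of size $(3\cdot2^j/\delta)^{2r^2}$ suffices for each. By induction, every $Q_I$ and $\bar Q_I$ moves by at most $\delta$. The triangle then moves by at most $2\delta$ in Frobenius norm. Adding a $\delta$-net for the coefficient vector gives a $3\delta$-cover with log-cardinality at most
$$\sum_{j=1}^J4r^22^{J-j}\log\frac{3\cdot2^j}\delta+2rp\log\frac3\delta\le6rp\log\frac{12}\delta.$$

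We apply Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). For a process with $\sigma$-sub-Gaussian increments and covering numbers $\mathcal N$, it bounds the oscillation by $C\sigma(\int\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+x\cdot\text{diameter})$ with probability at least $1-2e^{-x^2}$. Here this gives $Z\le C\sigma(\sqrt{rp}+x)$. Integrating the tail proves the lemma. ∎

#### A.3.2 Proof of the theorem

**Lower bound.** Let $s$ attain $q(w)$. Take $\Gamma_{it}=\pm M1\{D_i\le s\}1\{t\ge s\}$ and $\beta=-\Gamma$. Under both signs $Y=U$, while $\theta_w=\mp Mq(w)$. So the risk is at least $Mq(w)$.

**Fit on untreated cells.** Let $\Delta=\hat\Gamma-\Gamma$. Stacking the two factorizations shows that $\Delta\in\mathcal G(2R,2M)$. Let $Z$ be the supremum in Lemma 6, with $r=2R$ and $U_{it}$ replaced by $\sqrt{u_iv_t}\,U_{it}$. Rescaling rows and columns does not increase rank. So the optimality of $\hat\Gamma$ gives
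$$S^2:=\sum_{t<D_i}u_iv_t\Delta_{it}^2\le2\sum_{t<D_i}u_iv_tU_{it}\Delta_{it}\le2SZ.$$

For integers $j,k\ge0$, let $I_j=\{i:2^{-j-1}\mu<u_i\le2^{-j}\mu\}$, and define $J_k$ likewise from $v$. Let $\bar u_j$ and $\bar v_k$ be their total masses. Then $|I_j|\le2^{j+1}\bar u_j/\mu$ and $|J_k|\le2^{k+1}\bar v_k/\mu$.

The block $I_j\times J_k$ is itself a staggered design. Its weighted errors satisfy Assumption 2 with $\sigma^2\mu^22^{-j-k}$ in place of $\sigma^2$. By Lemma 6, its supremum $Z_{jk}$ satisfies
$$\mathbb EZ_{jk}^2\le C\sigma^2R\mu\,(2^{-k}\bar u_j+2^{-j}\bar v_k).$$
Cauchy–Schwarz gives $Z^2\le\sum_{j,k}Z_{jk}^2$. Hence $\mathbb EZ^2\le C\sigma^2R\mu$.

**Accuracy on treated cells.** Delete from $w$ the cells straddling a date of largest straddling weight, and do this $R$ times. The deleted weight is at most $q_R(w)$, so it contributes at most $2Mq_R(w)$ to $\sum w_{it}|\Delta_{it}|$. The successive deletions have nonincreasing mass, so the remainder $w'$ has $q(w')\le q_R(w)/R$.

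Apply Lemma 5 to $w'$, with $r=2R$, $\bar M=2M$ and $\varepsilon=2\max\{Z,\sigma\sqrt\mu\}\ge S$. This gives
$$|\hat\theta_w-\theta_w|\le30Mq_R(w)+6\varepsilon\sqrt{2R\log\big(e+M^2/(\sigma^2\mu)\big)}+|\langle w,U\rangle|.$$
Here $\mathbb E\varepsilon\le C\sigma\sqrt{R\mu}$ and $\mathbb E|\langle w,U\rangle|\le\sigma\|w\|_F\le\sigma\sqrt\mu$. This proves the upper bound. The last claim of the theorem follows from $\mu\le q$ and $q_R\le Rq$. ∎

### A.4 Proof of Theorem 4

Write $\bar q=q_R(w^h)$, and let $p_g=n_g/n$ be the cohort shares.

**Upper bound.** In the panel of cohort means, Assumption 1 still holds, and Assumption 2 holds with $\sigma^2/\min_gn_g$. The target puts weight $p_g$ on cell $(g,d_g+h)$. So $\mu=\max_gp_g$, and $q_R$ is unchanged. Theorem 3 bounds the risk by $30M\bar q+CR\,\ell(\sigma\sqrt{\kappa/n})$, which gives the factor $\sqrt\kappa$.

For the factor $\log n$, split the cohorts into $J\le1+\log_2n$ classes, with sizes within a factor of two in each class. Estimate each class separately and average with the class shares. By Cauchy–Schwarz, the risk is at most $30MJ\bar q+CR\sqrt{J(\log n)/n}$.

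**The lower bound $M\bar q$.** Let $s_1,\dots,s_R$ attain $\bar q$. Assign each covered cohort $g$ to one index $j$ with $d_g\le s_j\le d_g+h$. With $\mathbf e_j$ the $j$-th basis vector of $\mathbb R^R$, set $\lambda_i=\mathbf e_j$ on that cohort and $f_{d_g+h}=\pm M\mathbf e_j$. Set all other loadings and factors to zero.

A nonzero entry $\Gamma_{it}$ then has $D_i\le s_j\le t$ for some $j$, so it is treated. With $\beta=-\Gamma$ we have $Y=U$ and $\theta_{w^h}=\mp M\bar q$. Hence the risk is at least $M\bar q$.

**The lower bound $cR\sqrt{(\log n)/n}$.** Put $\bar p=\sqrt{(\log n)/n}$. By the previous bound, we may assume $\bar q\le R\bar p$. Since $\bar q\ge1/n$, we may also assume that $n$ is large, and then $\bar q\le1/2$.

Set aside the $R$ largest cohorts, whose total share is at most $\bar q$. Number the remaining ones in date order. They satisfy $p_g\le\bar p$ and $\sum_gp_g\ge1/2$. We construct a prior under which $Y$ is exactly white noise, although $\theta_{w^h}$ is far from zero.

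*The prior.* Let $K=(\log n)/25$, $a=\sigma\sqrt K/5$ and $\xi_g=\sum_{k\le g}p_k$. Draw independent $z_i\sim N(0,I_R)$, and put $\bar z_g=n_g^{-1/2}\sum_{i\in g}z_i$. Set
$$f_{d_g+h}=\sqrt{p_g}\,e^{K\xi_g}\bar z_g,$$
with $f_t=0$ at all other dates.

Let $H_g$ be the $T\times R$ matrix with rows $ae^{-K\xi_g}f_t'\,1\{t<d_g\}$, and let $\chi_g=1\{s_1(H_g)^2\le\sigma^2/2\}$. For unit $i$ in cohort $g$, set
$$\lambda_i=\chi_g\,ae^{-K\xi_g}z_i,\qquad U_i\mid z\sim N(0,\ \sigma^2I_T-\chi_gH_gH_g').$$
All other units have $\lambda_i=0$ and $U_i\sim N(0,\sigma^2I_T)$. The rows $U_i$ are independent given $z$, and $\beta=-\Gamma$. Assumption 2 holds for every value of $z$.

*The law of the data.* For $i$ in cohort $g$, we have $Y_i=\chi_gH_gz_i+U_i$. The matrix $H_g$ depends only on the draws of earlier cohorts, and the outcomes of earlier cohorts do not involve the draws of cohort $g$. Given those earlier draws and outcomes, the rows of cohort $g$ are therefore independent $N(0,\sigma^2I_T)$. So, averaged over the prior, the $Y_{it}$ are i.i.d. $N(0,\sigma^2)$. This is also their law when $\beta=\Gamma=0$ and the errors are i.i.d. $N(0,\sigma^2)$.

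*Three events of probability tending to one.* First, all $\chi_g$ equal one. The nonzero rows of $H_g$ are of the form $ac_k\bar z_k'$ with $k<g$, where $c_k^2=p_ke^{-2K(\xi_g-\xi_k)}\le\bar p$. Comparison with an integral gives $\sum_kc_k^2\le e^{2K\bar p}/(2K)\le1/K$ for large $n$.

For a standard Gaussian matrix $W$ with $R$ columns, Chevet's inequality (Gordon, 1985) gives
$$\mathbb E\,s_1(\operatorname{diag}(c)W)\le\|c\|_2+\|c\|_\infty\sqrt R.$$
This is at most $2/\sqrt K$ for large $n$. The norm is $\sqrt{\bar p}$-Lipschitz in $W$, so Gaussian concentration yields
$$\mathbb P\big(s_1(H_g)>3\sigma/5\big)\le\exp\big(-1/(2K\bar p)\big).$$
A union bound over at most $n$ cohorts proves the claim.

Second, Assumption 1 holds. With probability at least $1-2/n$, all $\|z_i\|$ and $\|\bar z_g\|$ are at most $\sqrt R+2\sqrt{\log n}$. Since $R\le n^{1/5}$,
$$\max_i\|\lambda_i\|\max_t\|f_t\|\le ae^K\sqrt{\bar p}\,\big(\sqrt R+2\sqrt{\log n}\big)^2=O(n^{-1/100}\log n),$$
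which is eventually below $M$.

Third, the estimand is large. When all $\chi_g=1$,
$$\theta_{w^h}=-\frac a{\sqrt n}\sum_gp_g\|\bar z_g\|^2.$$
The sum has mean at least $R/2$ and variance at most $2R\bar p$. By Chebyshev's inequality, with probability tending to one,
$$\theta_{w^h}\le-\tau,\qquad\tau:=\frac{aR}{4\sqrt n}=\frac{\sigma R}{100}\sqrt{\frac{\log n}n}.$$

*Conclusion.* Let $\mathcal E$ be the intersection of the three events. Write $\mathbb P_0$ for the model with $\beta=\Gamma=0$, and $\mathbb P_1$ for the joint law under the prior. Since $Y$ has the same law under both, every estimator satisfies
$$\mathbb P_0(\hat\theta\le-\tau/2)+\mathbb P_1(\hat\theta>-\tau/2,\ \mathcal E)\ge1-o(1).$$
On either event, the error is at least $\tau/2$ at an admissible parameter. The worst-case risk is therefore at least $(1-o(1))\tau/4$, uniformly over the design, $h$ and $R$. ∎
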